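\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\title{A greedy Jacobi-like algorithm is asymptotically optimal for sparse eigenvectors of white Wishart matrices at sublinear sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the trade-off between sparsity and accuracy of Rusu's greedy Jacobi-like algorithm on $n\times n$ white Wishart matrices with $m$ degrees of freedom, for a fixed number of components. When the number of steps $k$ and the ratios $n/k$ and $m/\ln(n/k)$ are large, the algorithm is optimal to first order. Its gain over the population value matches that of an exhaustive search over all supports of size $k$ plus the number of components, and we give this gain explicitly. For one leading component and $k$ proportional to $n$, it asymptotically reaches at least $70\%$ of the optimal gain. As a consequence, we obtain the sharp threshold for the restricted isometry property of Gaussian and random sign matrices. For fixed $\delta\in(0,1)$ and sparsity $s\to\infty$ with $s=o(n)$, it is $m\sim 2s\ln(n/s)/(\delta-\ln(1+\delta))$. At any fixed fraction of this threshold, the algorithm finds a violating vector with high probability.
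\end{abstract}

\section{Introduction}

Sparse approximations of extreme eigenvectors are used throughout machine learning and signal processing. They are the output of sparse principal component analysis (SPCA), and their Rayleigh quotients define the restricted isometry constants of compressed sensing \cite{CT}. Computing the best ones is NP-hard \cite{TP}, so greedy searches are widely used \cite{MWA,ABE,DPF}.

One family of greedy methods truncates a Jacobi-type process after a few plane transformations \cite{LGT,RR}. Rusu \cite{Rusu} adapted this idea to a few extreme eigenvectors, at a cost per step that is linear in the dimension. The experiments in \cite{Rusu} begin with Wishart matrices and show accuracy being traded for sparsity. The theory there bounds the progress of a step under a condition on the size of the pivot. It does not say what the trade-off is, or how far it is from the best possible one.

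Even the best possible trade-off is only partly understood. Union bounds over supports give upper bounds on the restricted isometry constants of random matrices \cite{CT,BDDW,BCT,BT}. Their sharpness has been examined numerically \cite{BCT,DPF}, and lower bounds of the right order are given in \cite{LXG}. Cai, Jiang and Li \cite{CJL} found the exact leading term for Wishart matrices when the support size is fixed or grows more slowly than a power of $\ln n$. We are not aware of a matching lower bound over the whole sublinear range.

There are also reasons to expect that fast algorithms fall short of the optimum. Certifying restricted isometry is hard on average under a planted subgraph assumption \cite{WBP}. In the related problem of finding a submatrix with a large average in a Gaussian matrix, the incremental greedy method of Gamarnik and Li \cite{GL} reaches only $2\sqrt2/3$ of the optimum, and this value is a barrier for online algorithms \cite{BGG}.

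In this paper, we show that sparse eigenvectors of white Wishart matrices have no such gap. For a fixed number of components, a growing but sublinear number of steps $k$, and many more than $\ln(n/k)$ degrees of freedom, the unmodified algorithm of \cite{Rusu} attains the union bound to first order. This identifies both the performance of the algorithm and the optimum. We also prove a constant-factor guarantee for one leading component at linear sparsity, and extensions to sub-Gaussian data which give the sharp restricted isometry threshold for random sign matrices.

Our upper bounds use standard nets and moment generating functions \cite{BDDW,Ach}. The lower bounds adapt the statistically equivalent blocks of Tukey and Fraser \cite{Tukey,Fraser}. Greedy procedures are known to meet a first moment bound in other settings, such as sparse regression codes \cite{VST} and some random energy models \cite{ABM}. Those procedures use fresh randomness at every stage, whereas the algorithm studied here inspects all the columns at every step.

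Section II recalls the algorithm, Section III gives the main results, and Section IV gives applications. The proofs are in the appendices.

\noindent\textbf{Notation.} Matrices and vectors are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $x_+=\max(x,0)$. A frame is an $n\times p$ matrix with orthonormal columns. We write $o_P(1)$ for a quantity that tends to zero in probability, and ``with high probability'' means with probability tending to one. We set $\varphi(\rho)=\rho-1-\ln\rho$. A variable $\xi$ of mean zero and variance one is sub-Gaussian if $\EE e^{t\xi}\le e^{Kt^2/2}$ for some $K$ and all $t$. It is strictly sub-Gaussian if $K=1$ is allowed, as it is for Gaussian, uniform and random sign variables.

\section{The Jacobi-like algorithm for a few eigenvectors}

Fix $p$ and weights $\alpha\in\mathbb{R}^p$ that are all positive (for the largest eigenvalues) or all negative (for the smallest). Let $\sigma=\pm1$ be their sign and let $\mathbf{A}=\text{diag}(\alpha_1,\dots,\alpha_p,0,\dots,0)$. For $i\le p$ and $j>i$, the score $\mathcal{C}_{ij}$ is the largest increase of $\text{tr}(\mathbf{A}\bS)$ under an orthogonal similarity that acts on coordinates $i$ and $j$ only. It is attained by diagonalizing the corresponding $2\times2$ block \cite[Proposition~2]{Rusu}. For $j>p$ we have $\mathcal{C}_{ij}=|\alpha_i|\Delta$, where $\Delta$ is the larger root of
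\begin{equation}
\Delta\big(\Delta+\sigma(S_{ii}-S_{jj})\big)=S_{ij}^2 .
\label{eq:root}
\end{equation}

\noindent\textbf{Algorithm 1 \cite{Rusu}.} Start from $\bS^{(0)}=\bS$ and $\overline{\bU}^{(0)}=\mathbf{I}_n$. For $q=1,\dots,k$:
\begin{enumerate}
\item choose the pivot $(i,j)$ with the largest score in $\bS^{(q-1)}$, and let $\mathbf{G}$ be the transformation that attains it;
\item set $\bS^{(q)}=\mathbf{G}^T\bS^{(q-1)}\mathbf{G}$ and $\overline{\bU}^{(q)}=\overline{\bU}^{(q-1)}\mathbf{G}$.
\end{enumerate}
Return the first $p$ columns of $\overline{\bU}^{(k)}$.$\hfill\blacksquare$

We break ties in favor of the smallest $j$ and then the smallest $i$, and we compute $2\times2$ eigenvectors by a fixed rule. For fixed $p$ and given $\bS$, the algorithm takes $O(nk)$ operations. A plane transformation creates at most one new nonzero row. Hence the first $p$ columns of any product of $k$ such transformations have at most $k+p$ nonzero rows.

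\section{The analysis on random matrices}

From now on $\bS=\bX^T\bX$, where $\bX\in\mathbb{R}^{m\times n}$ has columns $\bx_1,\dots,\bx_n$. Unless stated otherwise, the entries of $\bX$ are independent copies of $\xi/\sqrt m$, where $\xi$ has a fixed law with mean zero and variance one. Thus $\EE\bS=\mathbf{I}_n$, and Gaussian $\xi$ gives the white Wishart matrix. The gain of a frame $\bU$ is
\begin{equation}
V(\bU)=\sum_{i=1}^p\alpha_i(\bu_i^T\bS\bu_i-1).
\end{equation}
This is the objective of Algorithm 1 minus its population value. We ask two questions:
\begin{enumerate}
\item[(A)] what is the gain $V_k$ of Algorithm 1 after $k$ steps?
\item[(B)] what is the largest gain $V_k^\star$ among frames with at most $k+p$ nonzero rows?
\end{enumerate}
Clearly $V_k\le V_k^\star$. We also use the restricted isometry constant $\delta_s$, which is the maximum of $|\,\|\bX\bu\|^2-1|$ over unit vectors with at most $s$ nonzero entries.

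The argument has three steps: 1) every pivot beats all but a fraction of about $k/n$ of the possible columns; 2) such a pivot increases a certain potential by a known amount; and 3) this potential is also the large deviation rate in the union bound.

\subsection{The main building blocks}

Throughout, we write
\begin{equation}
L=\ln(n/k),\qquad h=2kL/m .
\end{equation}
Both questions will be answered by the function
\begin{equation}
F(h)=\max\Big\{\sum_{i=1}^p\alpha_i(\rho_i-1):\ \sum_{i=1}^p\varphi(\rho_i)\le h\Big\}.
\label{eq:F}
\end{equation}
We write $F_1$ for the case $p=1$, $\alpha=1$, so $F_1$ is the inverse of $\delta\mapsto\delta-\ln(1+\delta)$ on $[0,\infty)$. For $\alpha=\mathbf{1}_{p\times1}$ we have $F(h)=pF_1(h/p)$. In general $F$ is increasing and concave, $F(0)=0$, and
\begin{equation}
F(h)\sim\|\alpha\|\sqrt{2h}\quad\text{as }h\to0 .
\label{eq:small}
\end{equation}

Call $\theta\ge0$ admissible if $\theta\alpha_i<1$ for all $i$. For such $\theta$, put $\rho_i(\theta)=1/(1-\theta\alpha_i)$ and
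\begin{align}
\Lambda(\theta)&=-\sum_{i=1}^p\big(\theta\alpha_i+\ln(1-\theta\alpha_i)\big),\\
\Psi(v)&=\sup_{\theta\text{ admissible}}\big(\theta v-\Lambda(\theta)\big).
\end{align}
The potential $\Psi$ vanishes for $v\le0$. The derivative $\Lambda'(\theta)=\sum_i\alpha_i(\rho_i(\theta)-1)$ increases from $0$ to $\infty$ for positive weights, and from $0$ to $\|\alpha\|_1$ for negative weights. The identity
\[
\varphi(\rho)-\theta\alpha_i\rho-\ln(1-\theta\alpha_i)=\varphi(\rho/\rho_i(\theta))\ge0
\]
shows that the maximizers in \eqref{eq:F} are of the form $\rho_i(\theta)$ and that $\Psi(F(h))=h$.

Call an index $j>p$ unused if it has not yet appeared in a pivot. At the start of step $q$, let $\by_i=\bX\overline{\bu}_i^{(q-1)}$ for $i\le p$, and let $\hat\by_i=\by_i/\|\by_i\|$ (any unit vector if $\by_i=\mathbf{0}$). For unused $j$, the entries in \eqref{eq:root} are $\|\by_i\|^2$, $\|\bx_j\|^2$ and $\by_i^T\bx_j$. We can therefore define, for any $\bx\in\mathbb{R}^m$, the best score $\mathcal{C}_q(\bx)$ over $i\le p$ that $\bx$ would have as an unused column. The vectors that would have beaten one of the first $k$ pivots form the random set
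\[
R_k=\{\bx:\ \mathcal{C}_q(\bx)>V_q-V_{q-1}\text{ for some }q\le k\}.
\]

\noindent\textbf{Proposition 1.} Let the columns of $\bX$ be independent with any common law $\mu$, and let $N=n-p$. For $1\le k<N$ and $u>0$,
\[
\PP\big[\mu(R_k)>(k+u\sqrt k)/N\big]\le 2/u^2 .\tag*{$\blacksquare$}
\]

The next result is deterministic. It turns this information into progress.

\noindent\textbf{Proposition 2.} Fix $\alpha$, $B\ge1$ and $\varepsilon\in(0,1/2)$. There are $c_0>0$ and $T\in\mathbb{N}$ with the following property. Let $0<c\le c_0$ and $V_0\ge-B\sqrt c$. Let $c_1,\dots,c_k\in[0,c]$, with $c_q\ge c/2$ for $q\le T$. Suppose that, for every $i\le p$ and every $q\le k$ with $c_q>0$, the set
\begin{equation}
E_{q,i}=\big\{\bx:\ (\hat\by_i^T\bx)^2\ge c_q,\ |\,\|\bx\|^2-1|\le B\sqrt c\big\}
\end{equation}
is not contained in $R_q$. Then, for $T<q\le k$,
\[
\Psi(V_q)\ge\Psi(V_{q-1})+(1-\varepsilon)c_q .\tag*{$\blacksquare$}
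\]

The last building block is the union bound.

\noindent\textbf{Proposition 3.} Fix $\alpha$, $\varepsilon>0$ and the law of $\xi$. There is $C$ such that, if $k\ge C$ and $n/k\ge C$, then with probability at least $1-e^{-k}$,
\[
V_k^\star\le(1+\varepsilon)F(h)\quad\text{and}\quad\delta_{k+p}\le(1+\varepsilon)F_1(h)
\]
in each of these cases:
\begin{enumerate}
\item[(i)] $\xi$ is Gaussian;
\item[(ii)] $\xi$ is strictly sub-Gaussian, $p=1$ and $\alpha=1$;
\item[(iii)] $\xi$ is sub-Gaussian and $h\le1/C$.$\hfill\blacksquare$
\end{enumerate}

\subsection{Optimality at sublinear sparsity}

Our main result says that one run of the algorithm follows the optimal trade-off curve.

\noindent\textbf{Theorem 1.} Let $\xi$ be Gaussian, and fix $p$, $\alpha$ and $\varepsilon>0$. There is $C$ such that, for all $m$ and $n$, with probability at least $1-\varepsilon$,
\begin{equation}
(1-\varepsilon)F(h)\le V_k\le V_k^\star\le(1+\varepsilon)F(h)
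\end{equation}
simultaneously for all $k$ with $C\le k\le n/C$ and $m\ge C\ln(n/k)$. Here $h=2k\ln(n/k)/m$.$\hfill\blacksquare$

In particular, no other product of $k$ plane transformations is better to first order. The theorem allows $h$ to be small, of order one, or large. For negative weights and $h\to\infty$, it shows that the Rayleigh quotients tend to zero but does not give their rate.

\noindent\textbf{Remark 1 (Why the bounds meet).} Suppose a positive definite $2\times2$ block has diagonal entries $\rho,\tau$, correlation coefficient $\gamma$ and eigenvalues $\rho',\tau'$. Comparing traces and determinants gives
\[
\varphi(\rho')+\varphi(\tau')=\varphi(\rho)+\varphi(\tau)-\ln(1-\gamma^2),
\]
a form of the likelihood identity behind the sparse matrix transform \cite{CBB}. Informally, a step adds $\gamma^2\approx2L/m$ to the potential, and after the first few steps very little of it is left on the discarded coordinate. The union bound allows the same $2L/m$ for each coordinate in the support.$\hfill\blacksquare$

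\subsection{A guarantee at linear sparsity}

Proposition 1 remains useful when $k$ is a fixed fraction of $n$. For $t\in(0,1]$, let $z(t)\ge0$ satisfy $\PP[|g|>z(t)]=t$ for a standard Gaussian $g$. Put $w(\tau)=\int_0^\tau z(t)^2dt$, so that $w(1)=1$.

\noindent\textbf{Theorem 2.} Let $\xi$ be Gaussian, $p=1$ and $\alpha=1$. Let $m,n\to\infty$, $k<n$ and $k/n\to\tau\in(0,1]$. Then
\[
V_k\ge(1-o_P(1))\,F_1\big(w(\tau)n/m\big),
\]
and $V_k\ge(0.7-o_P(1))\,V_k^\star$.$\hfill\blacksquare$

\subsection{Sub-Gaussian data}

\noindent\textbf{Theorem 3.} Let $k\to\infty$ and $k/n\to0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\xi$ is sub-Gaussian, $p$ and $\alpha$ are fixed, and $h\to0$;
\item[(b)] $\xi$ is strictly sub-Gaussian, $p=1$, $\alpha=1$, and $h=O(1)$.
\end{enumerate}
Then $V_k/F(h)$, $V_k^\star/F(h)$ and $\delta_{k+1}/F_1(h)$ all tend to one in probability.$\hfill\blacksquare$

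Case (b) needs an additional idea. To obtain a Gaussian lower bound on the tail of $\hat\by_1^T\bx$, we need $\by_1$ to be spread over many coordinates, and this fails for some sparse vectors. We show that a concentrated $\by_1$ uses up part of the budget in the union bound. As long as the algorithm is nearly optimal, $\by_1$ must therefore be spread out, and this makes the next step nearly optimal as well.

\section{Applications}

\subsection{Low-rank approximations of random symmetric matrices}

The first experiments in \cite{Rusu} use Gaussian data with $m=n$. They measure accuracy as the captured trace divided by the sum of the $p$ largest eigenvalues, each of which tends to $4$. For $\alpha=\mathbf{1}_{p\times1}$, fixed $p$, $k\to\infty$ and $k=o(n)$, Theorem 1 and \eqref{eq:small} show that the captured trace is
\[
p+(2+o_P(1))\sqrt{pk\ln(n/k)/n},
\]
both for Algorithm 1 and for exhaustive search. The low accuracy at small $k$ is thus a property of the matrix. For $p=1$ and $k=n-1$, Theorem 2 gives an asymptotic accuracy of at least $(1+F_1(1))/4>78\%$.

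The result also transfers to the Gaussian orthogonal ensemble.

\noindent\textbf{Corollary 1.} Let $\mathbf{W}$ be symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Fix $p$ and $\alpha$, and let $k\to\infty$ with $k/n\to0$. Then
\[
\sum_{i=1}^p\alpha_i\bu_i^T\mathbf{W}\bu_i=(2+o_P(1))\|\alpha\|\sqrt{k\ln(n/k)},
\]
both for the output of Algorithm 1 on $\mathbf{W}$ and for the best frame with at most $k+p$ nonzero rows.$\hfill\blacksquare$

\subsection{The restricted isometry threshold}

It is classical that a number of random measurements of order $s\ln(n/s)$ is necessary and sufficient for $\delta_s\le\delta$ at fixed $\delta$ \cite{BDDW,FR}. We obtain the exact constant.

\noindent\textbf{Corollary 2.} Let $\xi$ be strictly sub-Gaussian, for example Gaussian or a random sign. Fix $\delta\in(0,1)$, let $s\to\infty$ with $s/n\to0$, and put
\begin{equation}
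m^\star=\frac{2s\ln(n/s)}{\delta-\ln(1+\delta)} .
\end{equation}
\begin{itemize}
\item If $\liminf m/m^\star>1$, then $\delta_s<\delta$ with high probability.
\item If $\limsup m/m^\star<1$, then $\delta_s>\delta$ with high probability.
\end{itemize}
In the second case, suppose also that $\liminf m/m^\star>0$. Then, with high probability, $s-1$ steps of Algorithm 1 with $p=1$ and $\alpha=1$ return a unit vector $\bu$ with at most $s$ nonzero entries and $\|\bX\bu\|^2>1+\delta$.$\hfill\blacksquare$

For instance, $\delta=1/2$ gives $m^\star\approx21.16\,s\ln(n/s)$.

\section{Conclusions}

We have shown that, on white Wishart matrices and in the range of Theorem 1, the greedy Jacobi-like algorithm solves the sparse eigenvector problem to first order. Its analysis also gives the sharp restricted isometry threshold for Gaussian and random sign matrices at growing sublinear sparsity.

The results are asymptotic, and the error terms in our proofs decay slowly with $n/k$. We have not determined the exact performance at linear sparsity, where Theorem 2 gives only a lower bound. A growing number of components and correlated features also remain open.

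\appendices

\section*{Appendix: Proof of Proposition 1}

Give each column $j>p$ an independent label $\ell_j$, uniform on $[0,1]$, and give the indices $j\le p$ the label $2$. Break ties in favor of the larger label of $j$, and otherwise as before. Sorting the columns $j>p$ by decreasing label leaves their joint law unchanged and recovers the original rule. We may therefore analyze the labeled version. Let $\nu$ be the law of $(\bx_j,\ell_j)$.

The key of a pair $(i,j)$ is its score followed by the label of $j$, and keys are compared lexicographically. Let $\widetilde R_q$ be the set of points $(\bx,\ell)$ whose key $(\mathcal{C}_t(\bx),\ell)$ exceeds that of the pivot at some step $t\le q$. Put $a_q=1-\nu(\widetilde R_q)$. Since $R_q\times[0,1]\subseteq\widetilde R_q$, we have $\mu(R_q)\le1-a_q$.

Let the history $\mathcal{H}_q$ consist of $\bx_1,\dots,\bx_p$, the first $q$ pivots, and the labeled columns used in them. It determines $\widetilde R_q$ and the function $\mathcal{C}_{q+1}$. Up to a null set, the algorithm follows a prescribed sequence of $q$ pivots exactly when both of the following hold:
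\begin{itemize}
\item it follows this sequence when run on only the first $p$ columns and the columns named in the sequence;
\item every other labeled column lies outside $\widetilde R_q$.
\end{itemize}
The second condition is a product event in the other columns. By Fubini's theorem, given $\mathcal{H}_q$, the unused labeled columns are independent, each with law $\nu$ conditioned on the complement of $\widetilde R_q$.

At step $q$ there are $N'\ge N-q+1$ unused columns. Because of the labels, the conditional law of their keys has no atoms. The conditional mass below their largest key is therefore distributed as the maximum of $N'$ independent uniform variables. The key of the pivot is at least this largest key, so $a_q/a_{q-1}$ is at least this mass. Hence
\[
D_q=(N-q+1)\ln(a_{q-1}/a_q)\ge0
\]
satisfies $\PP[D_q>t\mid\mathcal{H}_{q-1}]\le e^{-t}$ for $t\ge0$. Its conditional mean is at most $1$, and its conditional second moment is at most $2$. The martingale sum
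\[
M=\sum_{q=1}^k\frac{D_q-\EE[D_q\mid\mathcal{H}_{q-1}]}{N-q+1}
\]
thus has $\EE M^2\le2k/(N-k)^2$. Moreover,
\[
-\ln a_k\le\sum_{q=1}^k\frac1{N-q+1}+M\le\ln\frac N{N-k}+M .
\]
Using $e^{-M}\ge1-M$, we get $1-a_k\le(k+(N-k)M)/N$. Chebyshev's inequality finishes the proof.

\section*{Appendix: Proof of Proposition 2}

Put $a=\min_i|\alpha_i|$, $K=2(1+B)/\varepsilon$ and $\theta_0=K\sqrt c/a$. Choose $c_0$ so that $(1+B)\sqrt c\le\varepsilon/2$ and $\theta_0\|\alpha\|_\infty\le1/2$ for $c\le c_0$. We claim that, for admissible $\theta\ge\theta_0$,
\begin{equation}
V_{q-1}\le\Lambda'(\theta)\ \Longrightarrow\ V_q-V_{q-1}\ge(1-\varepsilon)c_q/\theta .
\label{eq:claim}
\end{equation}

Scores are nonnegative, so we may assume $c_q>0$. Let $\rho_i=\|\by_i\|^2$. The hypothesis reads $\sum_i\alpha_i(\rho_i-\rho_i(\theta))\le0$. Choose an index $i$ whose term is nonpositive, and put $\rho^*=\rho_i(\theta)$ and
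\begin{align*}
D&=\frac{(1-\varepsilon)c_q}{\theta|\alpha_i|}\le\sqrt c,\\
Q(\rho)&=D\big(D+B\sqrt c+\sigma(\rho-1)\big)-\rho c_q .
\end{align*}
Since $\sigma(\rho^*-1)=\theta|\alpha_i|\rho^*$, we have
\[
Q(\rho^*)=D(D+B\sqrt c)-\varepsilon\rho^*c_q .
\]
This is nonpositive, because
\begin{align*}
\frac{D(D+B\sqrt c)}{\rho^*c_q}&\le(1+B)\sqrt c\,\frac{1-\theta\alpha_i}{\theta|\alpha_i|}\\
&\le(1+B)\Big(\frac1K+\sqrt c\Big)\le\varepsilon .
\end{align*}
If $\sigma=-1$, then $\rho_i\ge\rho^*$ and $Q$ is decreasing. If $\sigma=1$, then $0\le\rho_i\le\rho^*$, the function $Q$ is affine, and $Q(0)=D(D+B\sqrt c-1)\le0$. In both cases $Q(\rho_i)\le0$.

Take $\bx\in E_{q,i}\setminus R_q$. Then
\[
D\big(D+\sigma(\rho_i-\|\bx\|^2)\big)\le\rho_ic_q\le(\by_i^T\bx)^2 ,
\]
so the larger root of \eqref{eq:root} for this column is at least $D$. As $\bx\notin R_q$, we obtain $V_q-V_{q-1}\ge\mathcal{C}_q(\bx)\ge|\alpha_i|D$. This proves \eqref{eq:claim}.

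First use \eqref{eq:claim} with $\theta=\theta_0$. While $q\le T$ and $V_{q-1}\le\Lambda'(\theta_0)$, each step gains at least $a\sqrt c/(4K)$. Also $\Lambda'(\theta_0)\le2\theta_0\|\alpha\|^2$ and $V_0\ge-B\sqrt c$. Thus
\[
T=\big\lceil4K(B+2K\|\alpha\|^2/a)/a\big\rceil
\]
ensures $V_T\ge\Lambda'(\theta_0)$.

Now let $q>T$. If the weights are negative and $V_{q-1}$ equals its largest possible value $\|\alpha\|_1$, then $\Psi(V_q)=\infty$ and there is nothing to prove. Otherwise $V_{q-1}=\Lambda'(\theta)$ for some admissible $\theta\ge\theta_0$, and
\[
\Psi(V_q)\ge\theta V_q-\Lambda(\theta)=\Psi(V_{q-1})+\theta(V_q-V_{q-1}).
\]
The result follows from \eqref{eq:claim}.

\section*{Appendix: Proof of Proposition 3}

In this proof $o(1)$ refers to $C\to\infty$, uniformly in the allowed $k,m,n$. It is enough to obtain factors $1+O(\varepsilon)$ with failure probability $\exp(-\Omega(kL))$, where the constant in $\Omega$ may depend on $\varepsilon$, $\alpha$ and the law of $\xi$.

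Put $s=k+p$. For every support of size $s$, take a $1/L$-net of the unit vectors on that support, and a $1/L$-net in Frobenius norm of the frames on it. By the volume bound, the total number of points of each kind is at most
\begin{equation}
\binom ns(3\sqrt p\,L)^{sp}=\exp\big((1+o(1))kL\big).
\label{eq:net}
\end{equation}

\emph{Unit vectors in cases (i) and (ii).} Let $\bxi$ be a row of $\sqrt m\,\bX$, let $\bu$ be a unit vector, and put $\zeta=\bxi^T\bu$. Then $\EE e^{t\zeta}\le e^{t^2/2}$. Averaging over a Gaussian $t$ of variance $\theta$ gives
\begin{equation}
\EE e^{\theta\zeta^2/2}\le(1-\theta)^{-1/2},\qquad0\le\theta<1 .
\label{eq:mgf}
\end{equation}
Comparing fourth order terms in $\EE\cosh(t\zeta)\le e^{t^2/2}$ gives $\EE\zeta^4\le3$. So $1-\zeta^2$ is centered, is at most $1$, and has variance at most $2$. Bennett's two-point bound \cite[Lemma~2]{Hoe} gives, for $t\ge0$,
\[
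\EE e^{t(1-\zeta^2)}\le\tfrac23e^t+\tfrac13e^{-2t}\le e^{t^2}.
\]
The last step holds because the logarithm of the middle expression vanishes to first order at $0$ and has second derivative at most $2$ for $t\ge0$. Chernoff's bound and $\varphi(1+\delta)\le\delta^2/2$ now yield
\begin{equation}
\PP\big[|\,\|\bX\bu\|^2-1|\ge\delta\big]\le2e^{-m\varphi(1+\delta)/2}.
\label{eq:tail}
\end{equation}
For $\delta=F_1((1+\varepsilon)h)\le(1+\varepsilon)F_1(h)$, the right side is $2e^{-(1+\varepsilon)kL}$. This permits a union bound over \eqref{eq:net}.

\emph{Frames in case (i).} The vectors $\bX\bu_i$ are independent, so $\EE e^{m\theta V(\bU)/2}=e^{m\Lambda(\theta)/2}$. Therefore
\[
\PP\big[V(\bU)\ge F((1+\varepsilon)h)\big]\le e^{-(1+\varepsilon)kL}.
\]
By the union bound and concavity, all frames in the nets have gain at most $(1+\varepsilon)F(h)$.

\emph{Case (iii).} Since $\ln n=o(kL)$, Bernstein's inequality gives $\max_j|S_{jj}-1|\le\varepsilon\sqrt h$ with the required probability. Put $\mathbf{M}=\bU\,\text{diag}(\alpha)\bU^T$. The diagonal of $\bS-\mathbf{I}_n$ then contributes at most $\varepsilon\|\alpha\|_1\sqrt h$ to $V(\bU)$. The rest of $V(\bU)$ is the average of $m$ independent copies of
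\[
Y=\sum_{j\ne l}M_{jl}\xi_j\xi_l=\sum_i\alpha_i(\bxi^T\bu_i)^2-\sum_jM_{jj}\xi_j^2 .
\]
This variable is centered, has variance at most $2\|\alpha\|^2$, and has bounded sub-exponential norm. Hence $\ln\EE e^{tY}\le(1+O(t))\|\alpha\|^2t^2$ for small $t>0$. The average therefore exceeds $(1+\varepsilon)\|\alpha\|\sqrt{2h}$ with probability at most $e^{-(1+\varepsilon)kL}$. By \eqref{eq:small} and \eqref{eq:net}, all frames in the nets have gain at most $(1+O(\varepsilon))F(h)$. The same argument with a single weight $\pm1$ handles the unit vectors.

\emph{From the nets to all points.} The norm of a symmetric matrix is at most $(1-2/L)^{-1}$ times the largest absolute value of its quadratic form on a $1/L$-net. This proves the bound on $\delta_s$ in all cases. It also settles case (ii), where $V_k^\star\le\delta_s$.

In cases (i) and (iii), moving a frame to its net point changes its gain by at most
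\[
2\sqrt p\,\|\alpha\|_\infty\delta_s/L=O(F_1(h)/L).
\]
For positive weights this is $o(F(h))$, because $F\ge\|\alpha\|_\infty F_1$ by \eqref{eq:F}. For negative weights, choose $h_0$ with $(1+\varepsilon)F(h_0)\ge\|\alpha\|_1$. If $h\ge h_0$, the trivial bound $V_k^\star\le\|\alpha\|_1$ suffices. If $h\le h_0$, then $F_1(h)/F(h)$ is bounded by \eqref{eq:small}, and the change is again $o(F(h))$.

\section*{Appendix: Proof of Theorem 1}

We may assume that $\varepsilon$ is small. By Proposition 3, the upper bounds hold together with probability at least $1-\sum_{k\ge C}e^{-k}$.

Apply Proposition 1 with $u=\sqrt t$ at every power of two $t\in[C,N)$. Outside an event of probability at most $4/C$, we have $\mu(R_t)\le2t/N$ for all these $t$. The sets $R_t$ increase with $t$. For large $C$, every $k$ in the stated range therefore satisfies
\begin{equation}
\mu(R_k)\le4k/N\le5e^{-L}.
\label{eq:R}
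\end{equation}
The variance of $V_0$ is $2\|\alpha\|^2/m$. Hence $V_0\ge-\sqrt{2\ln(C)/m}$ outside an event of probability at most $\|\alpha\|^2/\ln C$. For large $C$, the three failure probabilities sum to at most $\varepsilon$. The rest of the proof is deterministic.

Fix $k$ in the range, and take $B=2$, $c=2L/m\le2/C$ and $c_q=(1-\varepsilon)c$. Then $V_0\ge-\sqrt c$. Under $\mu$, the variable $\sqrt m\,\hat\by_i^T\bx$ is standard Gaussian. By \eqref{eq:tail} and $\varphi(1+\delta)\ge\delta^2/4$ for $0\le\delta\le1$, the norm condition in $E_{q,i}$ fails on a set of measure at most $2e^{-L}$. For large $C$ it follows that
\[
\mu(E_{q,i})\ge e^{-(1-\varepsilon/2)L}-2e^{-L}>5e^{-L}.
\]
By \eqref{eq:R}, Proposition 2 applies and gives
\[
\Psi(V_k)\ge(1-\varepsilon)^2(k-T)c\ge(1-3\varepsilon)h .
\]
Thus $V_k\ge F((1-3\varepsilon)h)\ge(1-3\varepsilon)F(h)$ by concavity. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof.

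\section*{Appendix: Proof of Theorem 2}

Put $a^2=w(\tau)n/m$, fix a small $\varepsilon>0$, and set $z(t)=0$ for $t>1$. Apply Proposition 1 with $u=n^{1/4}$ at the multiples of $\lfloor\varepsilon n/2\rfloor$. With high probability,
\[
\mu(R_q)\le q/n+\varepsilon\quad\text{for all }q\le(1-3\varepsilon)n .
\]
Take $c=z(3\varepsilon)^2/m$ and $c_q=z(q/n+3\varepsilon)^2/m$. By Chebyshev's inequality, there is $B=B(\varepsilon)$ for which $|\,\|\bx\|^2-1|>B\sqrt c$ has probability at most $\varepsilon$. Then $\mu(E_{q,1})\ge q/n+2\varepsilon$ whenever $c_q>0$. Also $V_0\ge-B\sqrt c$ with probability at least $1-\varepsilon$. Since $c\to0$ and $c_T/c\to1$, Proposition 2 gives
\[
\Psi(V_k)\ge(1-\varepsilon)\frac nm\Big(\int_{3\varepsilon}^{\tau+3\varepsilon}z(t)^2dt-o(1)\Big)
\]
with probability at least $1-\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, $V_k\ge(1-o_P(1))F_1(a^2)$.

For the upper bound we use Gordon's inequality \cite{Gordon}. For a compact set $\Omega$ of unit vectors and a standard Gaussian $\mathbf{g}\in\mathbb{R}^n$, it states that
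\[
\EE\max_{\bu\in\Omega}\|\bX\bu\|\le1+m^{-1/2}\,\EE\max_{\bu\in\Omega}\mathbf{g}^T\bu .
\]
Let $\Omega$ consist of the $(k+1)$-sparse unit vectors. The square of the maximum on the right is the sum of the $k+1$ largest $g_j^2$, which is at most
\[
(k+1)z(\tau)^2+\sum_j\big(g_j^2-z(\tau)^2\big)_+ .
\]
This expression has mean $(1+o(1))nw(\tau)$. By Gaussian concentration, the maximum on the left fluctuates by $O(m^{-1/2})=o(a)$. Hence $V_k^\star\le(1+o_P(1))(2a+a^2)$.

It remains to show that $d(a)=0.7(2a+a^2)$ satisfies $d(a)\le F_1(a^2)$, that is, $\varphi(1+d(a))\le a^2$. Both sides vanish at $a=0$. The inequality $dd'/(1+d)\le2a$ between their derivatives reduces to
\[
0.02-0.07a+0.21a^2\ge0,
\]
which holds because the discriminant is negative.

\section*{Appendix: Proof of Theorem 3}

The upper bounds follow from Proposition 3. For $p=1$ and $\alpha=1$ we have $\delta_{k+1}\ge V_k$, so it suffices to bound $V_k$ from below.

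In both cases $kL=O(m)$, so $k$ and $L$ are $o(m)$. Put $c=2L/m$ and $r=\lceil\sqrt{mL}\rceil$. Then $L=o(r)$, $r=o(m)$ and $\binom mr=e^{o(m)}$. For $\by\ne\mathbf{0}$, let $f(\by)$ be the fraction of $\|\by\|^2$ carried by its $r$ entries of largest magnitude. Fix a small $\varepsilon>0$.

\emph{Step 1: a tail bound.} Let $\bxi$ now denote a column of $\sqrt m\,\bX$. We claim that, uniformly over unit vectors $\bv$ with $f(\bv)<1-\varepsilon$,
\begin{equation}
\PP\big[(\bxi^T\bv)^2\ge2L(1-f(\bv)-\varepsilon)\big]\ge e^{-(1-\varepsilon)L-o(L)} .
\label{eq:md}
\end{equation}
It suffices to check this along sequences for which $1-f(\bv)$ tends to some $b\in[\varepsilon,1]$. Write $\bv=\bv'+\bv''$, where $\bv''$ holds the $r$ largest entries. Then $\|\bv'\|_\infty\le r^{-1/2}=o(L^{-1/2})$. Expanding the logarithmic moment generating function of $\xi$ at zero gives, for each real $t$,
\[
L^{-1}\ln\EE\exp\big(t\sqrt L\,\bxi^T\bv'\big)\to bt^2/2 .
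\]
By the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ}, $\bxi^T\bv'/\sqrt L$ obeys a large deviation principle with speed $L$ and rate $x^2/(2b)$. So $\bxi^T\bv'$ exceeds $\sqrt{2L(1-f(\bv)-\varepsilon)}+2$ with probability at least $e^{-(1-\varepsilon/b)L-o(L)}$. Independently, $|\bxi^T\bv''|\le2$ with probability at least $3/4$. This proves \eqref{eq:md}.

By Bernstein's inequality, there is a constant $B$ for which the norm condition in $E_{q,i}$ fails on a set of measure at most $2e^{-L}$. With high probability, \eqref{eq:R} holds by Proposition 1, and $V_0\ge-\sqrt c$ by Chebyshev's inequality. On this event, \eqref{eq:md} shows that
\begin{equation}
0<c_q\le c\,(1-f(\by_i)-\varepsilon)\ \Longrightarrow\ E_{q,i}\not\subseteq R_q .
\label{eq:ok}
\end{equation}

\emph{Step 2: case (a).} There is $\kappa>0$ such that $\EE e^{\kappa\zeta^2}\le2$ for every entry $\zeta$ of $\sqrt m\,\bX\bu$ and every unit vector $\bu$. For a set $J$ of $r$ rows and $\eta>0$, it follows that
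\[
\PP\big[\|(\bX\bu)_J\|^2>\eta\big]\le2^re^{-\kappa\eta m}.
\]
Since $kL=o(m)$, there are only $e^{o(m)}$ choices of $J$, of a support of size $k+p$, and of a point in a $1/2$-net on that support. So the largest norm of an $r\times(k+p)$ submatrix of $\bX$ is $o_P(1)$. Also $\delta_{k+p}=o_P(1)$. With high probability, therefore, $f(\by_i)\le\varepsilon$ for all $i$ and all steps. By \eqref{eq:ok}, Proposition 2 applies with $c_q=(1-2\varepsilon)c$ and gives $\Psi(V_k)\ge(1-4\varepsilon)h$.

\emph{Step 3: nearly optimal vectors are spread out.} Assume (b) and fix a small $\eta>0$. Let $\by=\bX\bu$ for a unit vector $\bu$, let $|J|=r$, and let $0\le\theta\le1-\eta$. Put
\[
Z=\theta\|\by\|^2+\ln(1-\theta)+(1-\eta-\theta)\|\by_J\|^2 .
\]
Applying \eqref{eq:mgf} to each row gives $\EE e^{mZ/2}\le\eta^{-r/2}$. Hence, for $0\le q\le k$,
\[
\PP[Z>qc+\eta]\le\exp\big(-qL-\eta m/2+o(m)\big).
\]
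We have $\ln\binom n{q+1}\le(q+1)L+k=qL+o(m)$. We can therefore take a union bound over $q$, the supports of size $q+1$, an $\eta$-net on each support, the sets $J$, and the values of $\theta$ that are multiples of $\eta$.

By Proposition 3, with high probability $\|\bX\bu\|^2\le K_0$ for all $(k+1)$-sparse unit vectors, where $K_0\ge1$ is a constant. The bound on the nets then extends to $Z\le qc+O(\eta)$ for all $(q+1)$-sparse unit vectors, all $J$, and all $\theta\in[0,1-1/K_0]$. Choosing $\theta=1-1/\bar\rho$ with $\bar\rho=\max(\|\by\|^2,1)$ gives
\[
\varphi(\bar\rho)+\|\by_J\|^2/\bar\rho\le qc+O(\eta).
\]

Apply this to the output after $q$ steps, and let $f_q$ be the corresponding value of $f(\by)$. Here $\varphi(\bar\rho)=\Psi(V_q)$ and $\|\by\|^2\ge S_{11}=1+o_P(1)$. Define the deficit $e_q=(qc-\Psi(V_q))_+$. Taking $\eta$ small enough, we obtain with high probability
\begin{equation}
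f_q\le e_q+\varepsilon\quad\text{for all }0\le q\le k .
\label{eq:spread}
\end{equation}

\emph{Step 4: the deficit stays small.} Take $c_q=c\,(1-f_{q-1}-\varepsilon)_+$. For $q\le T$, \eqref{eq:spread} gives $f_{q-1}\le Tc+\varepsilon$, so $c_q\ge c/2$. By \eqref{eq:ok}, Proposition 2 applies. Together with \eqref{eq:spread}, it gives
\[
\Psi(V_q)-\Psi(V_{q-1})\ge c\,(1-e_{q-1}-3\varepsilon)
\]
for $T<q\le k$. Thus $e_q\le(1+c)e_{q-1}+3\varepsilon c$. Since $e_T\le Tc$ and $kc=h$,
\[
e_k\le e^h(Tc+3\varepsilon h)=he^h(3\varepsilon+o(1)).
\]
As $h$ is bounded, $\Psi(V_k)\ge(1-O(\varepsilon))h$.

In both cases $\varepsilon$ is arbitrary, and concavity gives $V_k\ge(1-o_P(1))F(h)$.

\section*{Appendix: Proofs of the corollaries}

\emph{Corollary 1.} For Gaussian data and $m/n^3\to\infty$, the total variation distance between $\sqrt m(\bS-\mathbf{I}_n)$ and $\mathbf{W}$ tends to zero \cite{BDER}. Algorithm 1 makes the same choices when its input is shifted by a multiple of the identity or scaled by a positive number. Take $m=n^4$ and apply Theorem 1 and \eqref{eq:small}.

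\emph{Corollary 2.} With $k=s-1$ we have
\[
h=(1+o(1))\,\varphi(1+\delta)\,m^\star/m .
\]
All the claims with $\liminf m/m^\star>0$ therefore follow from Theorem 3(b). By passing to subsequences, it remains to show that $\delta_s>\delta$ when $m/m^\star\to0$.

This is the usual packing argument. Put $t=\lfloor s/2\rfloor$. There are at least $(n/4t)^{t/2}$ subsets of size $t$ whose pairwise intersections have size less than $t/2$ \cite[Lemma~10.12]{FR}. Their normalized indicator vectors are at mutual distance at least one. If $\delta_s\le\delta$, their images under $\bX$ are $\sqrt{1-\delta}$-separated and lie in a ball of radius $\sqrt2$. Comparing volumes gives
\[
(n/4t)^{t/2}\le\big(1+2\sqrt{2/(1-\delta)}\big)^m,
\]
which is impossible for large $n$ when $m/m^\star\to0$.

\end{document}
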